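\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Edge Reduction: Simulating Gradient Descent at the Edge of Stability in Sharp Valleys with Few Gradient Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of gradient descent at the edge of stability, such as Edge Flow, cost more to integrate than gradient descent costs to run. Marion (2026) asked whether some discretization could cost less. We answer this question in the sharp-valley regime. There, the loss $g+\varepsilon h$ on $\R^d$ is analytic, $g$ has a nondegenerate manifold of minimizers, a self-stabilization condition holds, and gradient descent starts near a stable minimizer and runs for $T\approx c/\varepsilon$ steps. The task is to produce the whole run, oscillations included, with an error per step of at most a prescribed power of $\varepsilon$. We count gradient and Hessian--vector queries. If at most $k$ Hessian eigenvalues are near the stability threshold, then for every $\theta>0$ the task takes $O(T^{\theta}k^{C}\log d)$ queries, where $C$ depends on $\theta$ and on the precision exponent. For any $k$, it takes at most $T^{3/4}$ queries up to logarithms. Conversely, at error $\varepsilon^8$ per step, every randomized algorithm needs $\Omega(\min\{k^{1/3},T^{3/4}\})$ queries. At such precisions and in dimension at most $T^3$, the cost is therefore $T^{o(1)}$ exactly when $k=T^{o(1)}$, and its worst-case exponent is $3/4$.
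\end{abstract}

\section{Introduction}
\label{sec:intro}

When a neural network is trained by gradient descent (GD) with learning rate $\eta$, the top Hessian eigenvalue often climbs to $2/\eta$ and stays close to it \citep{cohen2021}. In this regime, the \emph{edge of stability} (EoS), the iterates bounce across a valley while their midpoint drifts along it. The bouncing pushes the midpoint toward lower curvature, a feedback known as self-stabilization \citep{damian2023}.

Several models describe this motion. Central Flow \citep{cohen2025} keeps only its time average. Rod Flow \citep{regis2026a,regis2026b} and Edge Flow \citep{marion2026} also follow the direction and magnitude of the oscillation. \citet{berthier2026} identified an asymptotic regime behind these models, the \emph{sharp valley} $L=g+\varepsilon h$. His formal analysis finds three timescales: the iterates bounce at every step, the sharpness fluctuates over $\varepsilon^{-1/2}$ steps, and the midpoint drifts over $\varepsilon^{-1}$ steps. Rigorous approximation results with one eigenvalue at the threshold were obtained by \citet{damian2023} and \citet{triggiano2026}.

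These models are not known to save any computation. The discretization of Edge Flow, for instance, makes at least three oracle calls per GD step. \citet[Section~5]{marion2026} asks whether a scheme could beat GD by taking long steps in the directions that do not oscillate. Such a scheme would deliver the trajectory selected by a large learning rate without paying for each of its steps. We study the following form of the question.

\begin{center}
\emph{How many gradient evaluations does it take to reproduce $T$ steps of GD at the edge of stability?}
\end{center}

To \emph{reproduce} a run means here to output iterates that obey the GD recursion up to a fixed, arbitrarily large power of $\varepsilon$ at every step. This is the kind of guarantee that GD itself has in finite precision. Averaging is thus excluded, and every sharpness fluctuation and loss spike must appear in the output.

For quadratic losses with spectrum in $[0,2/\eta]$, about $\sqrt T$ queries suffice by Chebyshev approximation \citep{newman1976,sachdeva2014}. Accelerated nonconvex methods \citep{carmon2017} find stationary points faster than GD, but they are not designed to follow its path. We know of no earlier bound below $T$ at EoS. The difficulty is that a frozen Hessian can be expected to describe the dynamics for only about one sharpness fluctuation, and a run can contain about $\sqrt T$ of them.

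\paragraph{Contributions.} We work in the sharp valleys of Definition~\ref{def:valley}, over $T\approx c/\varepsilon$ steps. The cost turns out to be governed by the number $k$ of eigenvalues near the threshold.

\begin{enumerate}
\item \textbf{With few eigenvalues at the edge, almost no gradients are needed.} For every $\theta>0$, a run can be reproduced with $O(T^\theta k^C\log d)$ queries (Theorem~\ref{thm:few}). The method, which we call \emph{Edge Reduction}, builds a polynomial model in a small subspace and then iterates it without querying the loss.
\item \textbf{A polynomial saving is possible for every $k$.} Up to logarithms, $T^{3/4}$ queries always suffice (Theorem~\ref{thm:any}).
\item \textbf{Many eigenvalues at the edge are an obstruction.} At error $\varepsilon^8$ per step, every algorithm needs $\Omega(\min\{k^{1/3},T^{3/4}\})$ queries, already for cubic losses (Theorem~\ref{thm:lower}). The polynomial dependence on $k$ and the exponent $3/4$ are therefore both necessary.
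\end{enumerate}

\section{The Simulation Problem}
\label{sec:problem}

\subsection{Setup and notation}

We replace $L$ by $\eta L$, so that the learning rate is $1$ and the threshold is $2$. Norms are Euclidean or operator norms, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. We fix a regularity parameter $\mu\in(0,1/2]$ and take $d\ge2$ and $k\ge1$.

\begin{definition}[Sharp valley]
\label{def:valley}
A loss $L=g+\varepsilon h$ on $\R^d$ and a starting point $w_0$ form an \emph{$(\varepsilon,k)$-valley} if there is a point $w_*$ with $\|w_0-w_*\|\le\sqrt\varepsilon/\mu$ such that the following hold.
\begin{enumerate}
\item[(V1)] $g$ and $h$ extend holomorphically to the complex ball of radius $\mu$ around $w_*$, and are bounded there by $1/\mu$.
\item[(V2)] On the real ball, $g\ge0$, and the zero set of $g$ is a submanifold $\M$ containing $w_*$. At each point of $\M$, we have $\nabla^2g\succeq\mu$ on the normal space.
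\item[(V3)] $H_*:=\nabla^2g(w_*)\preceq2I$, and the eigenvectors of $H_*$ with eigenvalue above $2-\mu$ span a space $\mathcal E_*$ of dimension at most $k$.
\item[(V4)] Some vector $\mathbf n$ tangent to $\M$ at $w_*$, with $\|\mathbf n\|\le1$, satisfies $\nabla^3g(w_*)[\mathbf n,u,u]\ge\mu\|u\|^2$ for all $u\in\mathcal E_*$.
\end{enumerate}
\end{definition}

This is a quantitative version of the setting of \citet{berthier2026}, with curved valleys allowed. The dimension and codimension of $\M$ are arbitrary. Condition (V4) is the self-stabilization condition: moving along $-\mathbf n$ lowers all the eigenvalues near the edge. For a single such eigenvalue, it says that the gradient of the sharpness along $\M$ has norm at least $\mu$.

\begin{definition}[Orbits and queries]
A sequence $w_0,\dots,w_T$ is a \emph{$\xi$-orbit} if
\[
\|w_{t+1}-w_t+\nabla L(w_t)\|\le\xi\qquad(0\le t<T).
\]
A \emph{query} at $(w,u)$ returns $L(w)$, $\nabla L(w)$ and $\nabla^2L(w)u$.
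\end{definition}

Algorithms use exact real arithmetic. They know $w_0,\varepsilon,k,\mu$, but not $g,h,w_*$ or $\M$. The horizon is
\[
T=\lfloor\rho^2/\varepsilon\rfloor,
\]
where $\rho>0$ is a sufficiently small constant depending only on $\mu$. The target is an $\varepsilon^\kappa$-orbit from $w_0$, for a fixed exponent $\kappa\ge2$. Constants $c,C>0$ may change from line to line. They depend only on $\mu$, $\kappa$ and the exponent $\theta$ below, and $\varepsilon$ is always assumed smaller than such a constant.

\subsection{Main results}

\begin{theorem}[Few eigenvalues at the edge]
\label{thm:few}
Let $\theta\in(0,1]$ and $\kappa\ge2$. There is a randomized algorithm that, on every $(\varepsilon,k)$-valley, outputs an $\varepsilon^\kappa$-orbit $w_0,\dots,w_T$ with probability at least $1-\varepsilon$, using at most
\[
C\,T^{\theta}\,k^{C}\log d\quad\text{queries}.
\]
\end{theorem}

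\begin{theorem}[Any number of eigenvalues]
\label{thm:any}
The same guarantee can be achieved on every $(\varepsilon,k)$-valley with at most $C\,T^{3/4}\log^6(d/\varepsilon)$ queries, whatever the value of $k$.
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\mu$ be at most a suitable absolute constant, and let $\kappa\ge8$. Suppose that a randomized algorithm outputs an $\varepsilon^\kappa$-orbit $w_0,\dots,w_T$ with probability at least $1/2$ on every $(\varepsilon,k)$-valley given by a cubic polynomial in at most $T^3$ variables. Then in the worst case it makes at least $\lfloor c\min\{k^{1/3},T^{3/4}\}\rfloor$ queries.
\end{theorem}

\paragraph{The dichotomy.} Take $\mu$ and $\kappa$ as in Theorem~\ref{thm:lower}, and $d\le T^3$. The optimal number of queries is then $T^{o(1)}$ if and only if $k=T^{o(1)}$. With no restriction on $k$, it is $T^{3/4}$ up to logarithms.

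\paragraph{Backward and forward error.} We make no assumption on how GD amplifies perturbations, so the theorems control the error made at each step. If the amplification over the run is polynomial in $T$, a larger $\kappa$ gives the exact iterates to any polynomial accuracy.

\paragraph{Arithmetic cost.} In Theorem~\ref{thm:few}, all but $CT^\theta$ steps are evaluations of a polynomial map of bounded degree in $(k\log T)^C$ variables. Their cost depends neither on $d$ nor on the cost of a gradient. An iterate is expanded into $\R^d$ only when it is requested.

\section{Edge Reduction}
\label{sec:reduction}

This section proves Theorem~\ref{thm:few}. The dynamics may be very sensitive in the $k$ directions near the edge. We keep those directions in the model from the start, and we never compare two trajectories. Instead, we bound the distance from one trajectory to each subspace in an increasing sequence. This distance shrinks by a power of $\varepsilon$ at each level, however the oscillation behaves. The subspaces resemble those used to reduce weakly nonlinear systems \citep{phillips2003}, with the oscillation in the role of the input signal.

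\subsection{The total amount of oscillation}

As in Edge Flow, we attach to an orbit its center, its oscillation magnitude and the speed of its center:
\[
\bar w_t=\tfrac12(w_t+w_{t+1}),\qquad x_t=\tfrac12\|w_{t+1}-w_t\|,\qquad v_t=\|\bar w_{t+1}-\bar w_t\|.
\]
Finite orbits are continued by exact GD steps when these formulas require it.

\begin{lemma}
\label{lem:total}
In an $(\varepsilon,k)$-valley, every $\varepsilon^2$-orbit from $w_0$ stays within $\rho$ of $w_*$ up to time $T$, and
\[
\sum_{t\le T}\big(x_t^2+\dist(w_t,\M)^2+\varepsilon\big)\le C,\qquad \sum_{t\le T}v_t\le C\log(1/\varepsilon).
\]
\end{lemma}

The proof is in Appendix~\ref{app:total}. Since the lemma holds for all approximate orbits, it applies to every initial segment produced by our algorithms.

\subsection{Center and oscillation coordinates}

Put $r=\varepsilon^{\theta/5}$. The next lemma writes GD as
\begin{equation}
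\label{eq:coords}
y^+=y+A(y,z),\qquad z^+=Pz+B(y,z),
\end{equation}
where $y$ is a position along the valley and $z$ is a displacement across it.

\begin{lemma}
\label{lem:coords}
Suppose that $\|w-w_*\|\le\rho$ and $\|\nabla L(w)\|\le r^2$. With $C\log(1/\varepsilon)$ queries, one can specify a symmetric matrix $P$ and maps $\Psi,A,B$ with values in $\R^d$. The maps are defined on a ball of radius $c$ around $0$ in $\R^d\times\R^d$, their derivatives of each fixed order are bounded by $C$, and the following hold.
\begin{enumerate}
\item[(a)] $\Psi(y^+,z^+)=\Psi(y,z)-\nabla L(\Psi(y,z))$, and $w=\Psi(y^\circ,z^\circ)$ with $\|y^\circ\|+\|z^\circ\|\le Cr^2$.
\item[(b)] With $E=\|z\|^2+\varepsilon$,
\[
\|A\|+\|\partial_yA\|\le CE,\quad \|z^+\|+\|\partial_zA\|+\|\partial_yB\|\le C\sqrt E,\quad \|\partial_zB\|\le C(\|y\|+\sqrt E).
\]
\item[(c)] $\|P\|\le3$, and at most $k$ eigenvalues of $P$ have modulus above $1-\mu/3$.
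\item[(d)] A subspace $Z$ contains $z^\circ$ and all values of $z^+$, and
$\|z\|\le C(\dist(\Psi(y,z),\M)+\dist(z,Z)+\varepsilon)$.
\item[(e)] A product with $P$ costs $C\log(1/\varepsilon)$ queries. Computing $(y^\circ,z^\circ)$, or a value of $\Psi$, $A$ or $B$, to accuracy $\nu'\le\varepsilon$ costs $C\log^3(1/\nu')$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
A gradient step of size $1/4$ changes the distance $\delta$ to $\M$ into at most $(1-\mu/8)\delta+C\varepsilon$. So $C\log(1/\varepsilon)$ such steps lead from $w$ to a point $o$ with $\dist(o,\M)\le C\varepsilon$ and $\|o-w\|\le Cr^2$. By Weyl's inequality, $H=\nabla^2L(o)$ has spectrum in $[-C\varepsilon,C\varepsilon]\cup[\mu/2,3]$, with at most $k$ eigenvalues above $2-\mu/2$. Let $Y$ and $Z$ be the spectral subspaces of these two intervals.

For $f=g+\varepsilon'h$ with $0\le\varepsilon'\le\varepsilon$, and for small $y\in Y$ and $z\in Z$, define $m_f(y)\in o+y+Z$ and $\Psi_f$ by
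\[
\Pi_Z\nabla f(m_f(y))=0,\qquad \Psi_f(y,z)=m_f(y)+\nabla^2f(m_f(y))\,z .
\]
We have $\Psi_f(0)=o+O(\varepsilon)$ and $D\Psi_f(0)=I_Y\oplus H|_Z+O(\varepsilon)$. By the implicit and inverse function theorems, $m_f$, $\Psi_f$ and $\Psi_f^{-1}$ exist on balls of radius $c$, with bounded derivatives in all variables including $\varepsilon'$. Hence the maps $F_f=\Psi_f^{-1}\circ(\mathrm{id}-\nabla f)\circ\Psi_f$ satisfy $F_L-F_g=O(\varepsilon)$ in $C^1$.

Near $o$, the graph $m_g$ contains $\M$ as a closed submanifold of the same dimension, so it equals $\M$. Moreover, $\Psi_g(y,\cdot)$ parametrizes the normal space at $m_g(y)$. The map $\mathrm{id}-\nabla g$ fixes $\M$, and its differential preserves normal spaces. Therefore $F_g(y,0)=(y,0)$, and the $Y$-component of $\partial_zF_g(y,0)$ vanishes. Its $Z$-component at the origin is $(I-H)|_Z+O(\varepsilon)$.

Let $P$ be a polynomial in $H$ of degree $C\log(1/\varepsilon)$ that is within $\varepsilon$ of $(I-H)\Pi_Z$. For arbitrary small $y,z\in\R^d$, define
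\[
\Psi(y,z)=\Psi_L(\Pi_Yy,\Pi_Zz),\qquad (\Pi_Yy+A,\;Pz+B)=F_L(\Pi_Yy,\Pi_Zz).
\]
Properties (a)--(d) follow from the preceding facts and Taylor's formula. For (e), the spectral gap lets us approximate $\Pi_Z$ and $(H|_Z)^{-1}\Pi_Z$ by polynomials in $H$ of degree $C\log(1/\nu')$. The maps $m_L$ and $\Psi_L^{-1}$ are then computed by two nested Newton iterations with frozen Jacobians. Each is a contraction and needs $C\log(1/\nu')$ steps.
\end{proof}

\subsection{The reduced model}

Let $N=\lceil5(\kappa+2)/\theta\rceil$ and $\nu=r^N$, so that $T\nu\le\varepsilon^{\kappa+1}$. Put $q=1-\mu/8$. The model uses two standard subroutines.

\paragraph{Capturing the edge directions.} We may assume $k\le d$. Let $G$ be a standard Gaussian $d\times k$ matrix. Let $\mathcal E$ be the range of $P^{n_0}G$, with $n_0=\lceil C\log(d/\varepsilon)\rceil$, as in randomized subspace iteration \citep{halko2011}. With probability at least $1-\varepsilon^2$,
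\begin{equation}
\label{eq:contract}
\|Pu\|\le q\|u\|\qquad\text{for all }u\perp\mathcal E .
\end{equation}
To see this, let $\Pi$ project onto the eigenvalues of modulus above $1-\mu/3$. With the stated probability, $G$ and a right inverse of $\Pi G:\R^k\to\operatorname{range}\Pi$ have norm at most $(d/\varepsilon)^C$. Let $e$ be a unit vector in the spectral subspace for moduli above $1-\mu/4$, and solve $\Pi Ga=P^{-n_0}e$. Then
\[
\|P^{n_0}Ga-e\|\le(d/\varepsilon)^C\Big(\frac{1-\mu/3}{1-\mu/4}\Big)^{n_0}\le\frac\mu{24}.
\]
A unit vector orthogonal to $\mathcal E$ thus has a component of norm at most $\mu/24$ in that spectral subspace. Since $\|P\|\le3$, this gives~\eqref{eq:contract}.

\paragraph{Polynomial surrogates.} Let $W\subset\R^d\times\R^d$ be a subspace of dimension $m$, with orthonormal coordinates. The \emph{surrogate on $W$} of $\Psi$, $A$ or $B$ is its interpolating polynomial of degree $N$ at the points $\sigma\iota$, where $\iota\in\mathbb N^m$, $|\iota|\le N$ and $\sigma=r^{N+1}(m+1)^{-N}$. The values at these points are computed to accuracy $\sigma^{N+1}$. There are at most $(m+1)^N$ points, and as many vector coefficients.

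The data are within $C\sigma^{N+1}$ of the Taylor polynomial. By Newton's forward difference formula, interpolation amplifies this error by at most $C(m+1)^N\sigma^{-N}$ on the unit ball. So at points of $W$ of norm $O(r)$, the surrogate has error $O(r^{N+1})\le\nu$.

\begin{definition}[Reduced edge model]
\label{def:model}
Compute $(y_0,z_0)$ within $\nu$ of $(y^\circ,z^\circ)$. Set $Y_0=\Span(y_0)$ and $Z_0=\mathcal E+\Span(z_0)$, and let $n$ be the least integer with $q^n\le\nu$. For $j=0,\dots,N$, let $A_j,B_j$ be the surrogates of $A,B$ on $Y_j\times Z_j$. For $j<N$, put
\begin{align*}
Y_{j+1}&=Y_j+\Span\{\text{coefficients of }A_j\},& Z_j^0&=Z_j+\Span\{\text{coefficients of }B_j\},\\
Z_j^{i+1}&=Z_j^i+PZ_j^i\quad(0\le i<n),& Z_{j+1}&=Z_j^n .
\end{align*}
The \emph{reduced edge model} is the iteration
\begin{equation}
\label{eq:model}
y_{t+1}=y_t+\Pi_{Y_N}A_N(y_t,z_t),\qquad z_{t+1}=\Pi_{Z_N}\big(Pz_t+B_N(y_t,z_t)\big).
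\end{equation}
With $E_t=\|z_t\|^2+\varepsilon$, it runs until the first time $\tau$ at which $\sum_{t\le\tau}E_t>r^2$, or until the horizon is reached. Its output is $w$, followed by $\widehat\Psi(y_t,z_t)$ for $1\le t\le\tau$, where $\widehat\Psi$ is the surrogate of $\Psi$ on $Y_N\times Z_N$.
\end{definition}

The dimensions $m_j$ of $Y_j\times Z_j$ satisfy $m_0\le k+2$ and $m_{j+1}\le Cn(m_j+1)^N$. Since $N$ is a constant, $m_N\le(k\log(1/\varepsilon))^C$. Building the model, including the matrix of $\Pi_{Z_N}P$ on $Z_N$, takes $(k\log(1/\varepsilon))^C\log d$ queries. Running it takes none.

\subsection{The reduced model follows gradient descent}

\begin{lemma}
\label{lem:faithful}
If \eqref{eq:contract} holds, the output of the reduced edge model is an $\varepsilon^\kappa$-orbit.
\end{lemma}

\begin{proof}
Below, $t$ ranges over $0\le t<\tau$, and $\|\cdot\|_2$ is the $\ell^2$ norm over these times. By the stopping rule, $\sum E_t\le r^2$ and $\|z_t\|\le r$. Lemma~\ref{lem:coords}(b) then gives inductively $\|y_{t+1}\|\le Cr^2+T\nu\le r$ and $\|z_{t+1}\|\le Cr$. All surrogates are therefore accurate to $\nu$ wherever we use them. Define
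\[
\alpha_j=\max_t\dist(y_t,Y_j),\qquad \beta_j(t)=\dist(z_t,Z_j),\qquad \delta_j=\alpha_j+\|\beta_j\|_2 .
\]
Then $\delta_0\le2r$. We claim that
\begin{equation}
\label{eq:gain}
\delta_{j+1}\le Cr\,\delta_j+CT\nu\qquad(0\le j<N).
\end{equation}

Let $(\hat y,\hat z)$ be the projection of $(y_t,z_t)$ onto $Y_j\times Z_j$. Then $A_j(\hat y,\hat z)\in Y_{j+1}$ and $B_j(\hat y,\hat z)\in Z_j^0$. On the segment between the two points, $\|y\|\le r$ and $\|z\|\le\|z_t\|$. By Lemma~\ref{lem:coords}(b),
\begin{align*}
\dist(A_N(y_t,z_t),Y_{j+1})&\le a_t:=C\big(E_t\alpha_j+\sqrt{E_t}\,\beta_j(t)\big)+2\nu,\\
\dist(B_N(y_t,z_t),Z_j^0)&\le b_t:=C\big(\sqrt{E_t}\,\alpha_j+r\beta_j(t)\big)+2\nu .
\end{align*}
By Cauchy--Schwarz, $\sum a_t+\|b\|_2\le Cr\delta_j+CT\nu$. Projecting onto a space does not increase the distance to any of its subspaces. Since $y_0\in Y_0$, it follows that $\alpha_{j+1}\le\sum a_t$.

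Next let $d_i(t)=\dist(z_t,Z_j^i)$. Write $z_t=z'+z''$, with $z'\in Z_j^i$ and $z''\perp Z_j^i$. Then $Pz'\in Z_j^{i+1}$, and $\|Pz''\|\le q\,d_i(t)$ because $z''\perp\mathcal E$. Thus
\begin{equation}
\label{eq:krylov}
d_{i+1}(t+1)\le\dist\big(Pz_t+B_N(y_t,z_t),Z_j^{i+1}\big)\le q\,d_i(t)+b_t .
\end{equation}
As $d_i(0)=0$ and $\|d_0\|_2\le r$, we get $\|d_i\|_2\le q^ir+\|b\|_2/(1-q)$. The case $i=n$ completes the proof of~\eqref{eq:gain}.

Iterating \eqref{eq:gain} gives $\delta_{N-1}\le CT\nu$. Now take $j=N-1$ in the bound by $a_t$, and $j=N-1$, $i=n-1$ in~\eqref{eq:krylov}. These show that each projection in~\eqref{eq:model} moves its argument by at most $CT\nu$. So $(y_t,z_t)$ obeys~\eqref{eq:coords} up to $CT\nu$ per step. By Lemma~\ref{lem:coords}(a), the output obeys the GD recursion up to $CT\nu\le C\varepsilon^{\kappa+1}\le\varepsilon^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
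At the current iterate $w$, query the gradient. If $\|\nabla L(w)\|>r^2$, take one exact GD step. Otherwise, build and run a reduced edge model at $w$. It advances at least one step, since $E_0\le Cr^4$. Repeat until time $T$.

With probability at least $1-\varepsilon$, property~\eqref{eq:contract} holds for every model. By induction and Lemmas~\ref{lem:total} and~\ref{lem:faithful}, the output is then an $\varepsilon^\kappa$-orbit that stays within $\rho$ of $w_*$.

Each exact step has $x_t>r^2/2$, so there are at most $Cr^{-4}$ of them by Lemma~\ref{lem:total}. Within a model, $\dist(z_t,Z)\le CT\nu$, so Lemma~\ref{lem:coords}(d) gives $E_t\le C(\dist(w_t,\M)^2+\varepsilon)$. Every model except the last has $\sum_{t\le\tau}E_t>r^2$, and each time belongs to at most two models. Hence there are at most $Cr^{-2}$ models. The total number of queries is
\[
Cr^{-4}+Cr^{-2}(k\log(1/\varepsilon))^C\log d\le CT^\theta k^C\log d .
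\]
The algorithm aborts if it would exceed this number.
\end{proof}

\section{Many Eigenvalues at the Edge}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. With two eigenvalues at the edge, the oscillation direction can rotate steadily, and part of the Hessian rotates with it. In the rotating frame, GD applies a fixed \emph{nonsymmetric} matrix to the other sharp coordinates. We make this matrix close to a Markov chain that carries a signal along a hidden path. To follow the signal, an algorithm must uncover the path one site per query.

\subsection{A rotating oscillation}

Put $x=\sqrt\varepsilon$. For $a\in\R$ and $\alpha,s\in\C\cong\R^2$, consider
\[
L_0=\tfrac12(2+a)|s|^2+\tfrac12\Real(\bar\alpha s^2)-\tfrac12\varepsilon a .
\]
This is a symmetric version of a two-eigenvalue example of \citet{berthier2026}. With $\sigma_t=(-1)^ts_t$, GD reads
\begin{equation}
\label{eq:clock}
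\sigma^+=(1+a)\sigma+\alpha\bar\sigma,\qquad \alpha^+=\alpha-\tfrac12\sigma^2,\qquad a^+=a+\tfrac12(x^2-|\sigma|^2).
\end{equation}
Define $\omega\sim x/2$ by $x^2=4\sin^2\omega/\cos\omega$. Substitution shows that
\begin{equation}
\label{eq:wave}
\sigma_t=xe^{i\omega t},\quad \alpha_t=\alpha_0e^{2i\omega t},\quad a_t=a_0,\qquad
\alpha_0=ie^{-i\omega}\tan\omega,\quad a_0=\frac{\cos2\omega}{\cos\omega}-1
\end{equation}
is an exact solution.

\begin{lemma}
\label{lem:clock}
Suppose that a sequence starts as in \eqref{eq:wave} and obeys \eqref{eq:clock} up to $O(\varepsilon^8)$ per step. Then it stays within $O(\varepsilon^6)$ of \eqref{eq:wave} for $t\le1/\varepsilon$.
\end{lemma}

\begin{proof}
Write $\sigma=xue^{i\vartheta}$, $a=xb$ and $\alpha=x(p+iq)e^{2i\vartheta}$. By rotational symmetry, $\chi=(u,b,p,q)$ evolves autonomously. Its update is $\chi^+=\chi+xf(\chi)+O(x^2)$, smoothly in $\chi$, where
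\[
f(\chi)=\big(u(b+p),\ \tfrac12(1-u^2),\ 2q^2-\tfrac12u^2,\ -2pq\big).
\]
The solution~\eqref{eq:wave} is a fixed point at distance $O(x)$ from $(1,0,0,\frac12)$. At the latter point, $Df$ has characteristic polynomial $\lambda^4+4\lambda^2+2$, whose roots are distinct and imaginary. In a suitable fixed norm, the update is therefore $(1+Cx^2)$-Lipschitz within distance $x$ of its fixed point. For $t\le1/\varepsilon$, the error in $\chi$ is thus $O(\varepsilon^7/x)$. The increment of $\vartheta$ is $\arg(1+x(b+p+iq))$, so its error is $O(\varepsilon^7)$ per step and $O(\varepsilon^6)$ in total.
\end{proof}

\subsection{A chain that moves forward}

Take positive integers $n\le\omega^{-1/2}$ and $m\le c/\omega$, with $c$ small. The \emph{sites} are the pairs $(i,j)$, with cell $i\in\{0,\dots,m\}$ and position $j\in\{1,\dots,3n\}$. Let $S=3n(m+1)$ be their number. Each site carries two states, lower and upper, in this order.

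Let $W$ be the walk within each cell that moves to each neighboring position with probability $1/4$ and otherwise stays put. It is symmetric, with spectrum in $[0,1]$. For $i<m$ and $1\le j\le n$, link the lower state of $(i,2n+j)$ to the upper state of $(i+1,j)$. Let $\mathcal L$ be the positive semidefinite graph Laplacian of these links, and set
\[
Q=W\otimes\begin{pmatrix}1&2\omega\\0&1-2\omega\end{pmatrix}-\omega\mathcal L .
\]
This matrix is column-stochastic. A particle in an upper state \emph{drops} to a lower state with probability $2\omega$ per step, and links are crossed with probability $\omega$.

\begin{lemma}
\label{lem:chain}
Started from the lower state of $(0,1)$, the chain is in cell $m$ at time $t_*=\lceil120m/\omega\rceil$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
In a cell $i<m$, let $f_j$ be the mean time to cross a link from the lower state at position $j$. Then $(I-W+\omega\mathbf 1_{j>2n})f=1$. Summing over all positions shows that $f$ has mean $3/\omega$ on $\{j>2n\}$. Partial sums give $|f_j-f_{j+1}|\le12n$. So $f\le3/\omega+36n^2\le39/\omega$.

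After crossing, the particle spends a mean time of at most $1/(2\omega)$ in the upper states of cell $i+1$. This visit ends in a drop with probability at least $2/3$, and otherwise the particle returns to the lower states of cell $i$. The mean time between drops is thus at most $60/\omega$. After $m$ drops the particle remains in cell $m$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Embedding the chain in a valley}

Let $J$ act as $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ at each site, and let complex numbers act through $i\mapsto J$. Put $R=e^{\omega J}$. The antisymmetric part of $Q$ is $-\omega J(W\otimes I)$, while $RQ=Q+\omega J(W\otimes I)+O(\omega^2)$. So the symmetric part $\Sigma$ of $RQ$ satisfies
\[
Q':=R^{-1}\Sigma=Q+O(\omega^2).
\]
These estimates hold in both the $\ell^1$ and $\ell^2$ operator norms, because each row and column has boundedly many nonzero entries. If the constant in $m\le c/\omega$ is small enough, then $t_*\le T$ and
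\begin{equation}
\label{eq:l1}
\|Q'^{\,t}-Q^t\|_{1\to1}\le(1+C\omega^2)^t-1\le\tfrac14\qquad(t\le t_*).
\end{equation}

Split $\Sigma=\Sigma_++\Sigma_-$, where $\Sigma_\pm=\frac12(\Sigma\mp J\Sigma J)$ commute and anticommute with $J$, respectively. Since $\Sigma=W\otimes I+O(\omega)$, we have $\Sigma_-=O(\omega)$. The matrix
\[
\Sigma(a,\alpha)=\Sigma_++(a-a_0)I+(\alpha/\alpha_0)\Sigma_-
\]
is symmetric and affine in $(a,\alpha)$, with coefficients bounded by an absolute constant. Along~\eqref{eq:wave}, it equals $R^t\Sigma R^{-t}$.

To hide the path, give each state a vector in $\R^D$, where $D=400Smn$. Give each site $\mathbf j$ an independent Haar orthogonal matrix $U_{\mathbf j}\in O(D)$, except that $U_{(0,1)}=I$. Let $U$ apply $U_{\mathbf j}$ to both vectors at site $\mathbf j$. The hard loss is the cubic polynomial
\[
L(a,\alpha,s,\psi)=L_0(a,\alpha,s)+\tfrac12\|\psi\|^2+\tfrac12\psi^\top U\big(\Sigma(a,\alpha)\otimes I_D\big)U^\top\psi .
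\]
It starts from $(a_0,\alpha_0,x)$ and $\psi_0=\varepsilon^4p_0\otimes e$. Here $p_0$ is the indicator of the starting state of the chain, and $e\in\R^D$ is a fixed unit vector.

\paragraph{This is a sharp valley.} Take $h=-a/2$ and $\M=\{s=0,\psi=0\}$. Let $w_*\in\M$ have $\alpha=0$ and $a=-C_0x$, for a large absolute constant $C_0$. The normal Hessian at $w_*$ has spectrum in $[3/4,2]$, and its derivative in $a$ is the identity. So (V1)--(V4) hold for all $\mu$ below an absolute constant, provided $k$ is at least the dimension $d=2SD+5=O((mn)^3)$.

\paragraph{Every accurate orbit carries the signal.} Consider an $\varepsilon^8$-orbit, and put $X_t=(-1)^tR^{-t}U^\top\psi_t$. As long as $\|\psi_t\|\le2\varepsilon^4$, the signal perturbs~\eqref{eq:clock} by $O(\varepsilon^8)$. Lemma~\ref{lem:clock} then gives
\[
X_{t+1}=(Q'\otimes I_D)X_t+O(\varepsilon^8).
\]
By~\eqref{eq:l1}, $\|Q'^{\,t}\|\le2\sqrt S\le\varepsilon^{-1/2}$ and $\|Q'^{\,t}p_0\|\le5/4$. By induction, the bound on $\psi_t$ persists up to $t_*$, and
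\[
\big\|X_{t_*}-\varepsilon^4(Q'^{\,t_*}p_0)\otimes e\big\|\le\varepsilon^6 .
\]
By Lemma~\ref{lem:chain} and~\eqref{eq:l1}, the part of $Q'^{\,t_*}p_0$ in cell $m$ has $\ell^1$ norm at least $1/4$. Hence there are vectors $c_{\mathbf j}\in\R^2$, independent of $U$ and of the orbit, such that
\begin{equation}
\label{eq:signal}
\sum_{\mathbf j\in\text{cell }m}\|\psi_{t_*,\mathbf j}-c_{\mathbf j}\otimes U_{\mathbf j}e\|^2\le\varepsilon^{12},\qquad
\sum_{\mathbf j\in\text{cell }m}\|c_{\mathbf j}\|^2\ge\frac{\varepsilon^8}{96n}\ge\varepsilon^9 .
\end{equation}

\subsection{Each query advances by one site}

The last step is a rotation argument in the tradition of \citet{nemirovski1983}. It is close to the block Krylov reduction of \citet{chewi2023}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $k$ exceeds a large constant. Choose $m$ and $n$ so that $mn\ge c\min\{k^{1/3},T^{3/4}\}$ and $d\le\min\{k,T^3\}$. Consider an algorithm that makes $K<mn$ queries, and fix its random seed. Call two sites adjacent if $Q$ connects their states. Every site of cell $m$ is at distance more than $mn$ from $(0,1)$.

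We give the algorithm extra information. At each site we maintain a subspace $F_{\mathbf j}\subset\R^D$ on which $U_{\mathbf j}$ has been revealed. Initially, $F_{(0,1)}=\R^D$ and the others are zero. A query involves four vectors at each site, and we respond in two stages.
\begin{enumerate}
\item At each site with $F_{\mathbf j}\ne\R^D$, choose four orthonormal vectors orthogonal to $U_{\mathbf j}F_{\mathbf j}$ whose span, together with $U_{\mathbf j}F_{\mathbf j}$, contains the query vectors. Reveal their preimages under $U_{\mathbf j}$, and add these to $F_{\mathbf j}$.
\item Simultaneously replace each $F_{\mathbf j}$ by its sum with the subspaces at adjacent sites. Reveal $U_{\mathbf j}$ on the result.
\end{enumerate}
This information determines the oracle's answer. After the last query, we apply stage~1 once more to the output $\psi_{t_*}$. Its two vectors at site $\mathbf j$ then lie in $U_{\mathbf j}F_{\mathbf j}$.

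Each revelation evaluates $U_{\mathbf j}$ or its inverse at vectors determined by the past. Conditionally on the past, the $U_{\mathbf j}$ thus remain independent and uniform subject to their revealed values. So stage~1 enlarges $F_{\mathbf j}$ with the same law as adding four fresh Gaussian vectors, whatever the algorithm does.

In $K$ rounds, the full space spreads from $(0,1)$ only to distance $K$. At each site it has not reached, $F_{\mathbf j}$ is distributed as the span of at most $4S(K+1)\le D/100$ independent Gaussian vectors. In particular, $\mathbb E\|\Pi_{F_{\mathbf j}}e\|^2\le1/100$ in cell $m$. By Markov's inequality, with probability at least $0.98$,
\[
\sum_{\mathbf j\in\text{cell }m}\|\psi_{t_*,\mathbf j}-c_{\mathbf j}\otimes U_{\mathbf j}e\|^2
\ge\sum_{\mathbf j\in\text{cell }m}\|c_{\mathbf j}\|^2\big(1-\|\Pi_{F_{\mathbf j}}e\|^2\big)\ge\tfrac12\varepsilon^9 .
\]
By~\eqref{eq:signal}, the output is then not an $\varepsilon^8$-orbit. Averaging over the seed yields a fixed $U$ on which the algorithm succeeds with probability at most $0.02$.
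\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Tractable and faithful models.} Edge Flow rests on the idea that a few variables carry the dynamics at the edge. In sharp valleys with bounded $k$, Theorem~\ref{thm:few} confirms a version of this idea to every order in $\varepsilon$. Polylogarithmically many variables suffice, provided they are refreshed $O(T^\theta)$ times. Theorem~\ref{thm:lower} shows that no model built from $T^{o(1)}$ queries can be this accurate in general once $k$ is a power of $T$.

\paragraph{Limitations.} The exponent of $k$ in Theorem~\ref{thm:few} grows quickly as $\theta$ decreases, and we make no claim about practical running times. The horizon is a fixed small amount of slow time. Condition (V2) excludes Hessian eigenvalues between $O(\varepsilon)$ and $\mu/2$ on the valley floor. The lower bound concerns polynomially high precision, and says nothing about predicting only the averaged trajectory.

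\paragraph{Open directions.} The optimal dependence on $k$ for intermediate values is unknown. So is the cost of predicting the oscillation direction to constant accuracy. In the upper bounds, (V4) and the smallness of $\varepsilon T$ serve only to prove Lemma~\ref{lem:total}. A global version of that lemma is therefore the main step toward longer runs.

\appendix

\section{Proof of Lemma~\ref{lem:total}}
\label{app:total}

Until Step~4, constants do not depend on $\rho$, and we assume $\varepsilon\le\rho^3$. By (V1), (V2) and the implicit function theorem, the nearest-point projection $\pi$ onto $\M$ has bounded derivatives on a ball of radius $c$ around $w_*$. On that ball,
\[
\dist(w,\M)\le C\|\nabla g(w)\|,\qquad D\pi(w)\nabla g(w)=O(\dist(w,\M)^2).
\]
Both estimates follow by expanding $\nabla g$ at $\pi(w)$, since $D\pi(w)$ vanishes on the normal space there.

Suppose that $w_0,\dots,w_n$ are within $\rho$ of $w_*$, with $n\le T$. The next three iterates are then within $C\rho$. Sums below run over $t\le n$. Put
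\[
\zeta_t=\tfrac12(w_t-w_{t+1}),\qquad E_t=x_t^2+\varepsilon,\qquad p_t=\pi(\bar w_t),\qquad H_t=\nabla^2g(p_t).
\]
Then $\zeta_t=\frac12\nabla L(w_t)+O(\varepsilon^2)$ and $\bar w_{t+1}-\bar w_t=-(\zeta_t+\zeta_{t+1})$. Expanding at $\bar w_t$ gives
\begin{align}
\zeta_t+\zeta_{t+1}&=\nabla g(\bar w_t)+\tfrac12\nabla^3g(\bar w_t)[\zeta_t,\zeta_t]+O(\varepsilon+x_t^4),\label{eq:sum}\\
\zeta_{t+1}&=(I-\nabla^2L(\bar w_t))\zeta_t+O(x_t^3+\varepsilon^2).\label{eq:diff}
\end{align}
It follows that $v_t^2+E_{t+1}\le CE_t$ and
\begin{align}
\dist(\bar w_t,\M)+\|(2I-H_t)\zeta_t\|&\le C(v_t+E_t),\label{eq:near}\\
x_{t+1}^2-x_t^2&=2\zeta_t^\top(H_t-2I)\zeta_t+O(v_t^2+E_t^2).\label{eq:mag}
\end{align}
For a function $\varphi$ on $\M$ with bounded $C^2$ norm, \eqref{eq:sum} and~\eqref{eq:near} also give
\begin{equation}
\label{eq:drift}
\varphi(p_{t+1})-\varphi(p_t)=-\tfrac12\nabla^3g(p_t)[\nabla\varphi(p_t),\zeta_t,\zeta_t]+O\big(\varepsilon\|\nabla\varphi(p_t)\|+v_t^2+E_t^2\big).
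\end{equation}

\paragraph{Step 1: an energy inequality.} Let $\Phi_t=L(w_t)-x_t^2$ and $\gamma_t=\nabla^3L(\bar w_t)[\zeta_t,\zeta_t,\zeta_t]$. The trapezoidal rule with its cubic term gives
\[
\Phi_{t+1}-\Phi_t=-v_t^2+\tfrac23\gamma_t+O(E_t^2),\qquad |\gamma_t+\gamma_{t+1}|\le CE_tv_t .
\]
We have $\Phi_0\le C\varepsilon$. At the relevant points of $\M$, the Hessian of $g$ has spectrum in $[0,2+C\rho]$. So $g-\frac14\|\nabla g\|^2\ge-C\rho^3$ nearby, and $\Phi_{n+1}\ge-C\rho^3$. Summing and using Young's inequality,
\begin{equation}
\label{eq:energy}
\sum(v_t^2+E_t^2)\le C\rho^3+C\sum E_t^2\le C\rho^3+C\rho^2\sum E_t .
\end{equation}

\paragraph{Step 2: total oscillation.} Take $\varphi(p)=\langle\mathbf n,p-w_*\rangle$. Split a vector $u$ along $\mathcal E_*$ and its orthogonal complement, apply (V4), and move from $w_*$ to $p_t$. For small $\rho$, this yields
\[
\nabla^3g(p_t)[\nabla\varphi(p_t),u,u]\ge\tfrac\mu4\|u\|^2-C\|(2I-H_t)u\|^2 .
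\]
Now sum \eqref{eq:drift}, using \eqref{eq:near}, \eqref{eq:energy} and $\varepsilon T\le\rho^2$. We get $\sum E_t\le C\rho+C\rho^2\sum E_t$. Therefore
\[
\sum E_t\le C\rho,\qquad \sum(v_t^2+E_t^2)\le C\rho^3 .
\]

\paragraph{Step 3: confinement.} Take $\varphi(p)=\|p-w_*\|^2$. Then $\nabla^3g(p_t)[\nabla\varphi(p_t)]=2(H_t-H_*)+O(\rho^2)$. By \eqref{eq:mag} and~\eqref{eq:drift}, the increment of $\varphi(p_t)+x_t^2/2$ is
\[
\zeta_t^\top(H_*-2I)\zeta_t+O(\rho^2x_t^2+\rho\varepsilon+v_t^2+E_t^2).
\]
The first term is nonpositive by (V3). The others sum to $O(\rho^3)$, and the initial value is $O(\varepsilon)$. With~\eqref{eq:near}, this gives $\|w_{n+1}-w_*\|\le C\rho^{3/2}<\rho$. By induction we may take $n=T$. Since $\dist(w_t,\M)\le C(x_t+\varepsilon)$, the first sum in the lemma is bounded.

\paragraph{Step 4: length of the center path.} Let $V=\sum v_t$. We use the fact that the growth factor of a power iteration is nondecreasing, up to the variation of its matrix. Put
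\[
\tilde\zeta_t=(\zeta_t,\sqrt\varepsilon),\quad u_t=\frac{\tilde\zeta_t}{\|\tilde\zeta_t\|},\quad \lambda_t=\frac{\|\tilde\zeta_{t+1}\|}{\|\tilde\zeta_t\|}\le C,\quad P_t=(I-\nabla^2L(\bar w_t))\oplus1 .
\]
By \eqref{eq:diff}, $\lambda_tu_{t+1}=P_tu_t+O(E_t)$. The $P_t$ are symmetric and $\|P_{t+1}-P_t\|\le Cv_t$. So $\lambda_{t+1}\langle u_{t+2},u_t\rangle=\lambda_t+O(v_t+E_t)$, which gives
\[
\lambda_{t+1}-\lambda_t\ge\tfrac12\lambda_{t+1}\|u_{t+2}-u_t\|^2-C(v_t+E_t).
\]
Both $\sum\lambda_{t+1}\|u_{t+2}-u_t\|^2$ and $\sum|\lambda_{t+1}-\lambda_t|$ are thus at most $C(1+V)$. Summation by parts then gives
\[
\sum(\lambda_t-1)^2\le C\sum(\lambda_t-1)\big(\log\|\tilde\zeta_{t+1}\|-\log\|\tilde\zeta_t\|\big)\le C(1+V)\log(1/\varepsilon).
\]
Since $\tilde\zeta_{t+2}-\tilde\zeta_t=\sqrt{E_t}\,(\lambda_t\lambda_{t+1}u_{t+2}-u_t)$, the same bound holds for $\sum\|\zeta_{t+2}-\zeta_t\|^2/E_t$.

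By \eqref{eq:sum}, the component of $\zeta_t+\zeta_{t+1}$ tangent at $p_t$ is $O(E_t)$. Also $\zeta_{t+2}-\zeta_t=-H_t(\zeta_t+\zeta_{t+1})+O(E_t)$. So (V2) gives $v_t\le C\|\zeta_{t+2}-\zeta_t\|+CE_t$. By Cauchy--Schwarz,
\[
V\le C+C\sqrt{(1+V)\log(1/\varepsilon)},
\]
and hence $V\le C\log(1/\varepsilon)$. \qed

\section{Proof of Theorem~\ref{thm:any}}
\label{app:any}

Rescale $w$ by a constant and $L$ by its square, which preserves GD. We may then assume that $L$ is holomorphic, with $\|\nabla^3L\|\le1$, on the complex unit ball around each point of the confinement region of Lemma~\ref{lem:total}. Put $\ell=\log(d/\varepsilon)$. A quantity is \emph{negligible} if it can be made smaller than $e^{-C'\ell}$, for any prescribed constant $C'$, by enlarging other constants.

We use one approximation theorem \citep{newman1976,sachdeva2014}: for positive integers $s$ and $n$, some polynomial of degree at most $n$ is within $2e^{-n^2/(2s)}$ of $\lambda^s$ on $[-1,1]$. After rescaling, for $s\le\tau\le T$, we obtain polynomials $p_s$ of degree $C\sqrt{\tau\ell}$ that are negligibly close to $\lambda^s$ on $|\lambda|\le1+1/\tau$.

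\subsection{One block of steps}

At a point $w$, put $b=-\nabla L(w)$, $P=I-\nabla^2L(w)$ and $\Delta(\tau)=\|b\|+\|\sum_{s<\tau}P^sb\|$. The next lemma adapts exponential collocation \citep{hochbruck2010,lee2018} to a discrete, oscillating trajectory.

\begin{lemma}
\label{lem:block}
There is $\delta_0=c\ell^{-2}$ with the following property. Let $2\le\tau\le T$ be a power of two with $\|P\|\le1+1/\tau$. Then $\Delta(2\tau)\le C\Delta(\tau)$. If also $\tau\Delta(\tau)\le\delta_0$, the next $\tau$ GD iterates can be computed with negligible error in $C\sqrt\tau\,\ell^{7/2}$ queries, and one of them is at distance at least $\Delta(\tau)/3$ from $w$.
\end{lemma}

\begin{proof}
The displacements from $w$ obey $y_{t+1}=Py_t+b+\mathcal N(y_t)$, where $\|\mathcal N(y)\|\le\|y\|^2$ and $\|D\mathcal N(y)\|\le\|y\|$. Let $M=P^2\succeq0$. At time $2n$, the linear response $\sum_{s<2n}P^sb$ equals
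\[
F_1(n)=(I-M^n)(I-P)^{-1}b,
\]
interpreted by continuity at the eigenvalue $1$ of $P$. This formula is holomorphic for $\Real n>0$. For each eigenvalue $e^{-\beta}$ of $M$, and for $\Real n>0$ with $|n|\le5\tau$, we have $|1-e^{-\beta n}|\le C|1-e^{-\beta\tau/2}|$. This is checked separately for $|\beta|\le2/\tau$ and for $\beta>2/\tau$. Thus $\|F_1(n)\|\le C\Delta(\tau)$, which proves the first claim.

Let $r=C_1\Delta(\tau)$, with $C_1$ a large constant, so that $r\tau\le C_1\delta_0$ is small. By induction, for $t\le\tau$, we have $\|y_t\|\le r$, and $y_t$ is within $C\tau r^2$ of the linear response. Considering $t=1$ and $t=\tau$ proves the last claim.

\emph{Regularity in time.} The even iterates obey $y_{2n+2}=\mathcal G(y_{2n})$, where $\mathcal G(y)=My+(I+P)b+\mathcal N_2(y)$. On the complex ball of radius $r$, the map $\mathcal N_2$ is holomorphic, bounded by $Cr^2$ and $Cr$-Lipschitz. We construct a holomorphic approximate solution by repeated corrections on shrinking domains, in the manner of \citet{neishtadt1984}. Let $J=\lceil C\ell\rceil$ and $n_j=200j$, and assume for now that $n_J\le\tau$. Define
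\[
\Omega_j=\{n_j\le\Real n\le3\tau-n_j,\ |\Imag n|\le3\tau-n_j\},\qquad \mathcal D_j=\Omega_j\cup\{0,1,\dots,n_j\}.
\]
Let $f$ be bounded by $1$ on $\mathcal D_j$ and holomorphic on $\Omega_j$. We construct $Kf$ on $\mathcal D_{j+1}\cup(\mathcal D_{j+1}+1)$, holomorphic on the rectangles, with $Kf(0)=0$, $\|Kf\|\le C\tau$ and
\begin{equation}
\label{eq:defect}
\|Kf(n+1)-M\,Kf(n)-f(n)\|\le\tfrac14\qquad(n\in\mathcal D_{j+1}).
\end{equation}
On the spectral subspace where $M\le1/8$, set $Kf(n)=f(n-1)$, with $f(-1)=0$. The defect there is at most $1/8$. On the complement, solve the recursion exactly up to $n'=n_{j+1}$, and continue by
\[
Kf(n)=M^{n-n'}Kf(n')+\bar M^{-1}\int_{n'}^nM^{n-s}f(s)\,ds,\qquad \bar M=\int_0^1M^s\,ds .
\]
On the straight integration path, $\Real(n-s)\ge0$, so $\|M^{n-s}\|\le C$. The defect is
\[
\bar M^{-1}\int_0^1M^{1-s}\big(f(n+s)-f(n)\big)\,ds .
\]
By Cauchy's estimate, its norm is at most $8\cdot\frac94\cdot\frac1{199}<\frac18$. This proves~\eqref{eq:defect}.

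Now set $f_j(n)=\mathcal G(F_j(n))-F_j(n+1)$ and $F_{j+1}=F_j+Kf_j$. In supremum norm, $\|f_1\|\le Cr^2$ and $\|f_{j+1}\|\le(\frac14+Cr\tau)\|f_j\|\le\frac12\|f_j\|$. The corrections sum to $O(\tau r^2)$, so $\|F_j\|\le r$ throughout. The final defect is negligible. By Gronwall's inequality, so is $y_{2n}-F_J(n)$ for $2n\le\tau$.

Consider a range $2^i\le n<2^{i+1}$ with $2n_J\le2^i\le\tau/2$. The disc with center $\frac32 2^i$ and radius $2^i$ lies in $\Omega_J$. The vectors $y_{2n+1}$, $\mathcal N(y_{2n})$ and $\mathcal N(y_{2n+1})$ are holomorphic functions of $y_{2n}$. By Taylor's formula, all four sequences are negligibly close on this range to polynomials in $n$ of degree $C\ell$. Hence $y_t$ and $\mathcal N(y_t)$ are negligibly close to $\mathcal V\otimes\R^d$, where $\mathcal V$ is the space of scalar sequences on $\{0,\dots,\tau\}$ that are such polynomials for each range and each parity. This space contains the constants, does not depend on $L$, and has dimension $m\le C\ell^2$. If $n_J>\tau$, we simply let $\mathcal V$ consist of all sequences.

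\emph{Collocation.} Choose times $t_1,\dots,t_m$ that maximize the absolute evaluation determinant of a basis of $\mathcal V$. By Cramer's rule, the cardinal functions $\phi_j\in\mathcal V$ satisfy $|\phi_j|\le1$. Interpolation therefore has norm at most $m$, and it reproduces $y_t$ and $\mathcal N(y_t)$ with negligible error. So $(y_{t_i})_i$ is, up to a negligible error, a fixed point of
\[
Y_i\longmapsto\sum_{j=1}^m\Big(\sum_{s<t_i}\phi_j(s)\,p_{t_i-1-s}(P)\Big)\big(b+\mathcal N(Y_j)\big).
\]
Each matrix in parentheses has norm at most $3\tau$. The map is thus $\frac12$-Lipschitz on $\max_j\|Y_j\|\le1/(6m\tau)$, and our choice of $\delta_0$ ensures $r\le1/(24m\tau)$. Starting from zero, $C\ell$ iterations find the $y_{t_i}$ with negligible error, and interpolation gives all the $y_t$. Each iteration needs $m$ values of $\mathcal N$ and $m$ Krylov sequences of length $C\sqrt{\tau\ell}$.
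\end{proof}

\subsection{Choosing the blocks}

The algorithm works in \emph{phases}. A phase starts at a point $w^\circ$ with one GD step, perturbed by a uniform vector in the ball of radius $c\varepsilon^\kappa$. This perturbation plays the role of the base level of oscillation in Edge Flow. The phase continues with blocks. It ends as soon as, after the first step or after a block, its elapsed time $n$ satisfies
\begin{equation}
\label{eq:phase}
n\max_{t\le n}\|w_t-w^\circ\|\ge\delta:=c\delta_0 .
\end{equation}
The algorithm stops once it has produced $T$ steps, and discards any excess.

To choose a block at elapsed time $n$, test the lengths $\tau=2,4,\dots$ not exceeding $n$, until one fails. Each length must pass two tests.
\begin{enumerate}
\item For a fresh Gaussian vector $u$, check that $\|\mathsf T(P/(1+\frac1{2\tau}))u\|\le\|u\|$, where $\mathsf T$ is the Chebyshev polynomial of degree $\lceil C\sqrt\tau\ell\rceil$. This holds if $\|P\|\le1+\frac1{2\tau}$. If $\|P\|>1+\frac1\tau$, it fails except with negligible probability, since $\mathsf T(1+\frac1{3\tau})$ exceeds $e^{C'\ell}$ for any prescribed $C'$ once $C$ is large.
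\item Use the polynomials $p_s$ to estimate $\Delta(\tau)$ within $\|b\|/2$. Check that the estimate is at most $\delta_0/(2\tau)$.
\end{enumerate}
Let $\tau$ be the last length that passed, and apply Lemma~\ref{lem:block}. If there is none, take one exact step and set $\tau=1$. The tests cost $C\sqrt\tau\ell$ queries. When no test errs, all steps of a phase after the first have error at most a negligible $\nu=e^{-C'\ell}$. The output is then an $\varepsilon^\kappa$-orbit.

Moreover, one of the following holds for each block:
\begin{enumerate}
\item[(i)] $2\tau>n$;
\item[(ii)] $\|P\|>1+1/(4\tau)$;
\item[(iii)] $\|P\|\le1+1/(2\tau)$ and $2\tau\Delta(2\tau)\ge\delta_0/3$.
\end{enumerate}
In case (iii), the block moves by at least $c\delta_0/\tau$. This follows from Lemma~\ref{lem:block}, or from $\Delta(2)\le4\|b\|$ when $\tau=1$. So~\eqref{eq:phase} holds and the phase ends.

For case (ii), we use the coupling argument of \citet{jin2017}. Let $P^\circ=I-\nabla^2L(w^\circ)$ and $\gamma=\max\{\|P^\circ\|-1,0\}$. We claim that, except with negligible probability, a phase that is still running at time $n$ has
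\begin{equation}
\label{eq:escape}
n\min\{\gamma,1\}\le C\ell .
\end{equation}
We may assume that $\gamma>0$ and $n_*:=\lceil C_2\ell/\min\{\gamma,1\}\rceil\le T$, where $C_2$ is large. Call a perturbation \emph{stuck} if some $\nu$-orbit issued from the perturbed first step stays within $\delta/n_*$ of $w^\circ$ up to time $n_*$. A phase that is still running at a time $n\ge n_*$ has a stuck perturbation.

Suppose that two stuck perturbations differ by $\sigma e$, where $\sigma\ge20T\nu$ and $e$ is a unit eigenvector of $P^\circ$ whose eigenvalue has modulus $1+\gamma$. At each step, the difference of the two orbits is multiplied by a matrix within $\delta/n_*$ of $P^\circ$, up to an error $2\nu$. At time $n_*$, its norm is therefore at least
\[
(1+\gamma)^{n_*-1}\big(\sigma-(e^\delta-1)\sigma-2e^\delta T\nu\big)\ge\tfrac12(1+\gamma)^{n_*-1}\sigma>2,
\]
which is impossible. So the stuck set meets each line parallel to $e$ in length at most $20T\nu$. Its probability is at most $CT\nu\sqrt d\,\varepsilon^{-\kappa}$, which proves~\eqref{eq:escape}.

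In case (ii), we have $1/(4\tau)<\gamma+\delta/n$. Together with~\eqref{eq:escape} and $\tau\ge1$, this gives $\tau\ge cn/\ell$. The same bound holds in case (i). Each block except the last thus multiplies the elapsed time by at least $1+c/\ell$, so a phase has at most $C\ell^2$ blocks. By Cauchy--Schwarz, a phase of length $n$ costs at most $C\ell^{9/2}\sqrt n$ queries.

\subsection{Summing over the phases}

Consider a phase of length $n$ other than the last, with time counted from its start. Let $V=\sum_{t\le n-2}v_t$. Since $|x_{t+1}-x_t|\le v_t$, inequality~\eqref{eq:phase} gives
\[
\delta/n\le2x_0+2V\le2\min_{t<n}x_t+4V .
\]
So either $V\ge\delta/(8n)$, or $x_t\ge\delta/(4n)$ throughout the phase. In both cases, $\sum_{t<n}x_t^2+V\ge\delta^2/(16n)$. By Lemma~\ref{lem:total}, the lengths $n_1,n_2,\dots$ of these phases satisfy $\sum_j1/n_j\le C\ell^5$. H\"older's inequality gives
\[
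\sum_j\sqrt{n_j}\le\Big(\sum_jn_j\Big)^{3/4}\Big(\sum_j\frac1{n_j}\Big)^{1/4}\le CT^{3/4}\ell^{5/4}.
\]
The last phase has length at most $2T$. The total number of queries is thus at most $CT^{3/4}\ell^6$, and the algorithm aborts if it would exceed this. A union bound over the tests and phases makes the failure probability at most $\varepsilon$. \qed

\end{document}
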